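# Causal Energy Minimization in Multi-hop Wireless Networks: Maximal Scheduling Attains the Optimal Worst-Case Bandwidth Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lin, Lin and Shroff minimize the power of a multi-hop network under a constant load, and lose a factor $2+\varepsilon$ by scheduling with maximal matchings. We show that when traffic varies and carries deadlines, this factor, measured in bandwidth, is the exact worst-case cost of not knowing the future. We compare causal policies with the clairvoyant minimum-energy schedule in a fluid model with peak rates, fixed routes of at most $L\ge2$ hops, and a bounded dynamic range of transmit powers. Under node-exclusive interference, a distributed protocol with $2+\varepsilon$ times the bandwidth uses at most $1+\varepsilon$ times the clairvoyant energy and delivers every request within a constant multiple of its allowed delay. The constant depends only on $\varepsilon$, $L$ and the dynamic range. With a bandwidth factor below 2, no causal policy achieves a constant multiple on all networks, even if it is centralized, knows the traffic statistics and ignores energy. For conflict graphs of interference degree $K\ge2$, the threshold is exactly $K$. Above it, the delay multiple is at most logarithmic in the maximum number of conflicts per link. Below it, the multiple is at least polynomial in that number in the worst case.**

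***Index Terms*— Energy Minimization, Maximal Scheduling, Deadlines, Competitive Analysis, Cross-Layer Optimization.**

## I. Introduction

A wireless link saves energy by transmitting slowly, but a slow transmission keeps interfering links silent for longer. Minimizing energy therefore couples power control, scheduling and routing [2]–[4]. Lin, Lin and Shroff [1] gave a distributed solution for the node-exclusive model, based on local prices and maximal matchings. Their guarantee can be read as follows: with $2+\varepsilon$ times the bandwidth, the protocol needs essentially no more power than the optimum. Under a second-order approximation of the power-rate function, this becomes a power-efficiency ratio of $2+\varepsilon$. They left more general interference models as future work.

The factor 2, and its generalization to the interference degree $K$ [5], is usually regarded as the cost of a simple scheduler. For stationary node-exclusive traffic, better distributed schedulers do recover the lost throughput [6], [7]. But the offered load of a network changes, and some packets are far more urgent than others. The ability to follow such changes is examined in [1] only by simulation. In this paper we ask how much bandwidth a controller needs, without knowing future arrivals, to match the best possible energy and give each request a delay comparable to its deadline. In the worst case over networks with fixed routes of bounded length, the answer is exactly the factor of maximal scheduling.

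Online energy minimization with deadlines has been studied for one processor or link [8]–[10]. For networks, universal scheduling [11] competes with a benchmark that has one common lookahead horizon, and [12] treats deadlines under stochastic traffic. The capacity redundancy needed to deliver most packets on time is studied in [13].

The closest work uses resource augmentation [14]. Chekuri and Moseley [15] show that on one machine or on identical machines, speed $1+\varepsilon$ suffices to meet all deadlines up to a constant delay factor. Dinitz and Moseley [16] use speed $2+\varepsilon$ for the weighted flow time of single-hop traffic under matching constraints, and their lower bound concerns speed 1. A speedup approaching 2 is needed for exact emulation of an output-queued switch [17], but that bound allows no extra delay and its benchmark has no matching constraint. Lower bounds on speed are also known for non-clairvoyant scheduling over general polytopes [18], [19]. We know of no earlier result showing that the factor of maximal scheduling is necessary for all causal policies against a benchmark with the same interference constraints.

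Our contributions are the following.

- We give a protocol for arbitrary conflict graphs, power-rate functions and traffic. On fixed routes of bounded length it uses bandwidth factor $K+\varepsilon$ and at most $1+\varepsilon$ times the clairvoyant energy. Its delay guarantee does not depend on the spread of the deadlines.
- We prove that no causal policy has such a delay guarantee on all networks with a bandwidth factor below $K$. For $K=2$ this holds in bipartite node-exclusive networks with two-hop routes.

Section II gives the model. Sections III and IV develop the protocol. Section V states the main results, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

The network is a directed graph $(V,E)$ with a symmetric conflict relation on its links. A set of links is *independent* if no two of them conflict. Let $I(e)$ consist of $e$ and the links that conflict with it, and let $\Delta=\max_e|I(e)|$. The network has *interference degree* at most $K$ if no $I(e)$ contains more than $K$ independent links. In the node-exclusive model, two links conflict exactly when they share a node, and we take $K=2$.

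Link $e$ has a compact set $\mathcal R_e$ of positive rates, with maximum $a_e$. At rate $R$ it consumes power $h_e(R)$, where $h_e:\mathcal R_e\to[P_{\min},P_{\max}]$ is continuous and $P_{\min}>0$. An idle link consumes nothing. We call $\Lambda=P_{\max}/P_{\min}$ the *dynamic range*. Examples are a finite set of coding schemes and the Shannon curve between a lowest and a highest rate.

An *instance* is a finite set of requests. Request $j$ has a release time $r_j$, a *window* $w_j>0$, a volume, and a set of admissible routes, each a path of at most $L$ links. Routes are *fixed* if each request has only one. Let $D=\max_jw_j/\min_jw_j$.

Time is continuous and data is divisible. At each instant a schedule activates an independent set of links, each serving one request at one rate. Relays may store data.

With *bandwidth factor* $B\ge1$, a link set to rate $R$ moves $BR$ units of data per unit time at power $Bh_e(R)$. We say that a volume $v$ sent at rate $R$ has *airtime* $v/R$. It occupies the link for time $v/(BR)$ and costs energy $vh_e(R)/R$.

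A *benchmark schedule* knows all requests in advance, has $B=1$, and delivers each request $j$ by time $r_j+w_j$. We consider only *feasible* instances, for which such a schedule exists. Let $\mathcal E^*$ be the infimum of the energies of benchmark schedules.

A *causal policy* learns of each request at its release. It achieves *stretch* $\sigma$ if it delivers every request $j$ by time $r_j+\sigma w_j$. Stretch is the delay factor of [15].

Our delay bounds use the following assumption.

*Assumption 1:* However the requests are divided among their admissible routes, some benchmark schedule uses that division.

For fixed routes this is just feasibility. With a choice of routes it holds when the peak rates are large enough. Proposition 8 shows that it cannot be dropped.

## III. Solution Methodology

### A. Local Constraints at Every Time Scale

As in [1], we replace the scheduling constraint by local constraints on airtime. These are imposed on sets of links that we call *regions*.

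In the node-exclusive model, a region is the set of links incident to a node, and we put $\kappa=1$ and $\chi=2$. In general, the regions are the sets $I(e)$, and we put $\kappa=K$ and $\chi=\Delta$. In both cases:

- *Fact 1:* An independent set has at most $\kappa$ links in a region.
- *Fact 2:* Each $I(e)$ is covered by $K/\kappa$ regions.
- *Fact 3:* Each link lies in at most $\chi$ regions.

Fix $0<\varepsilon\le1/4$. For a ratio $\rho\ge2$, let $W_k=\rho^k$, and let $k_j$ be the least integer with $W_{k_j}\ge w_j$. Each link on a route of $j$ is assigned a *class*, in one of two ways.

- *Mode I:* $\rho=1/\varepsilon$, and the $i$-th link has class $k_j+i-1$.
- *Mode II:* $\rho=\lceil(n+L)/\varepsilon\rceil$ with $n=\lceil L/\varepsilon\rceil$, and every link has class $k_j$.

### B. Prices and Plans

A *plan* $\pi$ for a request divides its volume into finitely many pieces. It gives each piece a route, and a rate on each link of that route. A piece together with one of its links is a *hop*. Let $\mathcal E(\pi)$ be the energy of the plan. Let $A_{c,k}(\pi)$ be the total airtime of its hops that lie in region $c$ and have class *at most* $k$.

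The index $k$ runs up to the largest class that can occur, whose value enters none of our bounds. The pairs $(\mathcal E(\pi),A(\pi))$ form a compact convex set, namely the convex hull of the pairs given by single-piece plans.

Each region $c$ keeps a virtual queue $Q_{c,k}$ for each class. It starts empty and drains at rate $(1+\varepsilon)\kappa$ whenever it is positive. Its price is

$$\mu_{c,k}=g\!\left(\frac{Q_{c,k}}{\kappa W_k}\right),\qquad g(x)=\mu_0\left[(1+\varepsilon)^{x/(1+\varepsilon)}-1\right],\qquad \mu_0=\frac{P_{\min}}{2\chi}.\tag{1}$$

Exponential prices are standard in online routing [20]. They form the gradient of the convex function

$$\Phi(Q)=\sum_{c,k}\int_0^{Q_{c,k}}g\!\left(\frac{y}{\kappa W_k}\right)dy .$$

**Planning Algorithm.** When request $j$ is released, choose

$$\pi_j\in\operatorname*{argmin}_\pi\;\big[\mathcal E(\pi)+\Phi(Q+A(\pi))\big]\tag{2}$$

and add $A(\pi_j)$ to $Q$. Simultaneous requests are handled one after another.

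Define $X$ by $g(X)=P_{\max}/\varepsilon$, so that $X=O(\varepsilon^{-1}\log(\chi\Lambda/\varepsilon))$. The next two lemmas are proved in Appendix A.

*Lemma 1:* On every feasible instance, $\sum_j\mathcal E(\pi_j)\le(1+\varepsilon)\mathcal E^*$.

*Lemma 2:* Let Assumption 1 hold. Consider the requests released in a closed interval of length $\tau$. Their hops of class at most $k$ in any one region have total airtime at most

$$\kappa\big[(1+\varepsilon)\tau+(X+2)W_k\big].$$

If every link has a single rate, this holds with $X$ replaced by 0.

## IV. Mapping to Network Protocol Components

### A. Routing and Power Control

Let $\mu^j$ be the prices just after request $j$ is planned. By first-order optimality in (2),

$$\pi_j\ \text{ minimizes }\ \mathcal E(\pi)+\langle\mu^j,A(\pi)\rangle .\tag{3}$$

This objective is a sum over hops. A hop of class $k$ on link $e$ therefore uses a rate that minimizes

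$$\frac{h_e(R)+\lambda}{R},\qquad\text{where }\lambda=\sum_{c\ni e}\sum_{k'\ge k}\mu^j_{c,k'},\tag{4}$$

and each piece follows a cheapest admissible route under these costs. Only regions that meet the admissible routes take part. For a fixed route in the node-exclusive model, these are the nodes of the route.

### B. The Maximal Scheduling Component

Hops become *ready* and receive priorities as described below. The scheduler maintains one rule:

> Whenever a ready hop on link $e$ is unfinished, some hop of at least the same priority, possibly itself, is being served on a link of $I(e)$.

To enforce it, go through the priority levels in order and extend the schedule maximally at each level. In the node-exclusive model each step is a maximal matching, which can be computed distributedly [21]. As in [1], we do not charge for control messages.

Let $F_k=(X+4)W_k/\varepsilon$.

- *Mode I:* The first hop of a piece is ready at release. Each later hop is ready when its predecessor finishes. Lower classes have priority. Within class $k$, a *larger* value of $\lfloor r_j/W_k\rfloor$ has priority.
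- *Mode II:* For class $k$, divide time into frames of length $F_k$. A piece released in frame $f$ is cut into $n$ equal parts. Part $s\in\{0,\dots,n-1\}$ becomes ready on its $i$-th link at the start of frame $f+s+i$. Lower classes have priority.

The preference for recent requests in Mode I follows the shortest-in-system rule [22], in place of the FIFO order of [1]. The staggered starts in Mode II are a fluid form of the initial delays of [23].

## V. Performance Analysis

### A. Energy and Delay of the Protocol

*Theorem 3:* Under Assumption 1, the protocol uses energy at most $(1+\varepsilon)\mathcal E^*$ and has the following stretch.

1. In Mode I, with $B=(1+4\varepsilon)K$, the stretch is $O(\varepsilon^{-L-2}\log(\chi\Lambda/\varepsilon))$.
2. In Mode II, with $B=2(1+4\varepsilon)K$, the stretch is $O(L^2\varepsilon^{-5}\log(\chi\Lambda/\varepsilon))$.

The implied constants are absolute. If every link has a single rate, taking $X=0$ removes the logarithmic factors.

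The proof is in Appendix B. In the node-exclusive model $\chi=2$, so the stretch is independent of the size and the degrees of the network. The theorem also covers the bi-directional equal-power model named as future work in [1], where $K\le8$ [5].

Suppose that $h_e$ is a linear plus a quadratic term with nonnegative coefficients, as in [1], and that the links can reach rate $Ba_e$. The protocol can then keep the original bandwidth and multiply all rates by $B$, which multiplies its energy by at most $B$. This extends the power-efficiency ratio $2+O(\varepsilon)$ to arbitrary traffic with deadlines.

### B. A Converse for All Causal Policies

We now state the main result.

*Theorem 4:* Let $K\ge2$, $1\le B<K$ and $\delta>0$. There is a constant $C$ such that, for every integer $\sigma\ge1$, some network of interference degree at most $K$ carries a random instance with the following properties.

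1. Routes are fixed and have two links, and every realization is feasible.
2. Every causal policy with bandwidth factor $B$ achieves stretch $\sigma$ with probability at most $\delta$. The policy may be centralized and randomized, and may know the distribution.
3. $D$, $\Delta$ and $\log|E|$ are at most $C\sigma^C$.

For $K=2$ the network is bipartite and node-exclusive. The construction prescribes only the peak rates, which take two values. The power-rate functions are arbitrary.

Repeating the instance independently, with a uniformly random phase, gives the same conclusion in each period of a stationary ergodic arrival process. Theorems 3 and 4 together give an exact threshold.

*Corollary 5:* Fix $L\ge2$ and $\Lambda$, and consider all node-exclusive networks with fixed routes. If $B>2$, then for every $\varepsilon>0$ some causal policy has uniformly bounded stretch and energy at most $(1+\varepsilon)\mathcal E^*$. If $B<2$, no causal policy has uniformly bounded stretch.

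For $1<B<K$, Theorem 4 forces a worst-case stretch of $D^{\Omega(1)}$. Polynomial growth is the right order, as batching shows. Suppose the windows are known to lie in $[w,Dw]$, and collect requests in frames of length $Dw/\varepsilon$. A near-optimal benchmark schedule for one batch lasts at most $1+\varepsilon$ frames, so with $B=1+\varepsilon$ it can be replayed in the next frame. The stretch is at most $2D/\varepsilon$, and the optimal energies of the batches sum to at most $\mathcal E^*$.

The proof of Theorem 4 has two steps. We first construct traffic that can be served with high parallelism if it is served promptly, and only with low parallelism afterwards. We then add a first hop that makes every causal policy late.

Index $T=N^H$ slots by the sequences in $\{1,\dots,N\}^H$, in lexicographic order. A *block* of depth $d$ is the set of slots with a given prefix of length $d$. The blocks form a tree whose leaves are the slots. Let $\mathcal Z$ be the set of blocks of depths $1,\dots,H$.

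A *pattern* consists of a set of *main links* with a conflict relation, and an independent set $M(t)$ for each slot $t$. Each $M(t)$ is partitioned into $M_1(t),\dots,M_H(t)$, where $|M_d(t)|=J_d$ does not depend on $t$.

A link of $M_d(t)$ is *stale* in every slot that comes after the depth-$d$ block of $t$ and lies in the parent of that block. Let $J=\sum_dJ_d$. Let $S$ be the largest size of an independent set of links that are stale in a common slot. The *gain* of the pattern is $J/S$.

*Lemma 6:*

(a) For every $K$ and every $N\ge2$, there is a pattern with $H=K$ and gain $K$.

(b) For every $\gamma<2$ there is an $H$ such that, for every $N\ge2$, there is a node-exclusive pattern of gain at least $\gamma$. It has $\exp(O(N^H))$ nodes, and all its links lead from one side of a bipartition to the other.

Part (b) rests on the extremal case of Doob's maximal inequality. A fair random walk started at 1, and absorbed at 0 and $q$, passes $q/2$ almost twice as often as it ends at $q$. We attach such a walk to every node. Prompt service can use nearly one link for each walk that ever passes $q/2$. Late service can use only one link for each walk that ends above $q/2$.

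Lemma 6 is proved in Appendix C, and Theorem 4 in Appendix D. The latter proof keeps a shrinking set of indistinguishable candidates, a device familiar from online load balancing [24].

### C. The Role of the Assumptions

Without peak rates, a policy can always meet deadlines by spending more power. For the exact Shannon curve the cost of doing so is unbounded.

*Corollary 7:* Let $K\ge2$ and $1\le B<K$, and fix $\sigma$ and any number $G$. There is a network as in Theorem 4, with Shannon power-rate functions, suitable channel gains and no rate limits, and a random instance on it with the following property. Every causal policy with bandwidth factor $B$ that always achieves stretch $\sigma$ has expected energy above $G$ times the largest value of $\mathcal E^*$.

Without Assumption 1, no finite bandwidth factor suffices.

*Proposition 8:* For all integers $\sigma,H\ge1$, there is a node-exclusive network with unit rates, and a family of feasible instances with two admissible two-hop routes per request, on which always achieving stretch $\sigma$ causally requires $B\ge H/4$.

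Both statements are proved in Appendix E.

## VI. Conclusion

For time-varying traffic with individual deadlines on fixed routes of bounded length, local prices and maximal scheduling need a bandwidth factor arbitrarily close to $K$, and they come within $1+\varepsilon$ of the clairvoyant energy. In the worst case no causal policy can lower this factor without a stretch that grows polynomially with the spread of the deadlines.

Three questions remain. Our converse uses large networks that are not geometric, and geometry may lower the threshold. The stretch at the threshold is exponential in $L$, and we obtain polynomial dependence only above $2K$. Finally, the converse concerns bandwidth. It does not determine the best energy ratio for quadratic power functions without rate limits.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Fix a benchmark schedule, with energy $\mathcal E'$. It divides request $j$ among routes and, on each link, among rates. Its energy $\mathcal E'_j$ and airtime vector $A'_j$ for this request are thus an average of those of single-piece plans, and hence equal those of some plan.

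Let $\Delta\Phi_j$ be the jump of $\Phi$ when $j$ is planned. By convexity and (3),

$$\mathcal E(\pi_j)+\Delta\Phi_j\le\mathcal E(\pi_j)+\langle\mu^j,A(\pi_j)\rangle\le\mathcal E'_j+\langle\mu^j,A'_j\rangle .\tag{5}$$

Suppose that at time $t$ the benchmark serves a class-$k$ hop of $j$ on link $e$. Then $0\le t-r_j\le W_k$, so no virtual queue has dropped by more than $(1+\varepsilon)\kappa W_k$ since $j$ was planned. For $k'\ge k$, (1) gives

$$\mu^j_{c,k'}+\mu_0\le(1+\varepsilon)^{\rho^{k-k'}}\big(\mu_{c,k'}(t)+\mu_0\big)\le(1+\varepsilon\rho^{k-k'})\big(\mu_{c,k'}(t)+\mu_0\big).$$

Hence $\mu^j_{c,k'}\le(1+\varepsilon)\mu_{c,k'}(t)+\varepsilon\rho^{k-k'}\mu_0$. Sum this over $c\ni e$ and $k'\ge k$. By Fact 3 and $\rho\ge2$, the last terms total at most $2\varepsilon\chi\mu_0=\varepsilon P_{\min}$. This is at most $\varepsilon$ times the power that the benchmark is spending on $e$.

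Now sum over the active links of the benchmark, use Fact 1, and integrate over time:

$$\sum_j\langle\mu^j,A'_j\rangle\le(1+\varepsilon)\kappa\int\sum_{c,k}\mu_{c,k}(t)\,dt+\varepsilon\mathcal E'.\tag{6}$$

Since $g(0)=0$, between releases $\Phi$ decreases at rate exactly $(1+\varepsilon)\kappa\sum_{c,k}\mu_{c,k}$. It starts and ends at zero, so the first term on the right of (6) equals $\sum_j\Delta\Phi_j$. Summing (5) gives $\sum_j\mathcal E(\pi_j)\le(1+\varepsilon)\mathcal E'$. ∎

*Proof of Lemma 2:* The input to a queue during an interval is at most its final content plus the amount drained. It therefore suffices to show that $Q_{c,k}\le\kappa(X+2)W_k$ at all times.

Suppose that $Q_{c,k}>\kappa XW_k$ just after a request $j$ is planned at time $t$. Let $j_0$ be the last request, up to and including $j$, just before which $Q_{c,k}\le\kappa XW_k$. Let $t_0$ be its release time. From the planning of $j_0$ to that of $j$, the queue stays above $\kappa XW_k$ and drains at full rate.

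Every hop that these requests add to the queue has $\lambda\ge g(X)=P_{\max}/\varepsilon$ in (4). Its rate $R$ therefore satisfies

$$\frac{\lambda}{R}\le\frac{h_e(R)+\lambda}{R}\le\frac{h_e(a_e)+\lambda}{a_e}\le(1+\varepsilon)\frac{\lambda}{a_e}.$$

So its airtime is at most $1+\varepsilon$ times its airtime at peak rate. With single-rate links this holds regardless of prices, so $X=0$ may be used.

These hops belong to requests with windows at most $W_k$. By Assumption 1, some benchmark schedule carries them all within $[t_0,t+W_k]$. By Fact 1, their total airtime at peak rate is at most $\kappa(t-t_0+W_k)$. Thus

$$Q_{c,k}(t)\le\kappa XW_k+(1+\varepsilon)\kappa(t-t_0+W_k)-(1+\varepsilon)\kappa(t-t_0)\le\kappa(X+2)W_k .\qquad∎$$

### B. Proof of Theorem 3

The energy bound is Lemma 1, because the energy of a hop does not depend on when it is served.

*Mode I.* We show by induction on $k$ that a class-$k$ hop, of a request released at time $r$, finishes by $r+F_k$. Let $e$ be its link. Its predecessor, if any, has class $k-1$, so the hop is ready by $r+F_{k-1}=r+\varepsilon F_k$.

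Suppose it is unfinished at $r+F_k$. Then throughout $(r+\varepsilon F_k,\,r+F_k)$, hops of at least its priority are served in $I(e)$. Those of lower class were released after $r$, by induction. Those of class $k$ were released after $r-W_k$, by the priority rule. By Lemma 2 and Fact 2, their total airtime, including that of the hop itself, is at most

$$K\big[(1+\varepsilon)(F_k+W_k)+(X+2)W_k\big]\le K(1+2\varepsilon)F_k .$$

They receive service at least $B(1-\varepsilon)F_k\ge K(1+2\varepsilon)F_k$, since $\varepsilon\le1/4$. So all of them finish, a contradiction.

Request $j$ is therefore delivered within time $F_{k_j+L-1}\le(X+4)\varepsilon^{-L-1}w_j$.

*Mode II.* We show that every part crosses each link in the frame in which it becomes ready there. We use induction on the class and, within a class, on the frame. Fix a class-$k$ frame and a link $e$.

The class-$k$ work of this frame contains at most one part of each hop released in the preceding $n+L$ frames. By Lemma 2 and Fact 2, its airtime in $I(e)$ is at most

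$$\frac Kn\big[(1+\varepsilon)(n+L)+\varepsilon\big]F_k\le K\big[(1+\varepsilon)^2+\varepsilon\big]F_k .$$

By induction, lower classes finish within $(n+L)F_{k-1}\le\varepsilon F_k$ of release. Lower-class work served in this frame was thus released in an interval of length $(1+\varepsilon)F_k$. Its airtime in $I(e)$ is also at most $K[(1+\varepsilon)^2+\varepsilon]F_k$.

The total is at most $2K(1+4\varepsilon)F_k=BF_k$. By the scheduling rule, no part of this frame on $e$ remains unfinished at its end. Request $j$ is therefore delivered within time $(n+L)F_{k_j}\le(n+L)\rho(X+4)w_j/\varepsilon$. ∎

### C. Proof of Lemma 6

*(a)* Take one main link for each block in $\mathcal Z$, on disjoint pairs of nodes. Two links conflict exactly when their blocks are disjoint. Let $M_d(t)$ consist of the depth-$d$ block of $t$. Then $M(t)$ is independent and $J=K$.

A block that is stale in slot $t'$ does not contain $t'$, although its parent does. Two distinct such blocks cannot be nested, so they conflict. Hence $S=1$.

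*(b)* Choose an odd $q\ge3$ with $2q/(q+1)>\gamma$. We first build an undirected graph.

*Nodes and levels.* There is a node $u=(b,\xi)$ for every $b\in\{0,\dots,H-1\}$ and $\xi\in\{-1,1\}^{\mathcal Z}$. Put $\Xi=2^{|\mathcal Z|}$.

Node $u$ has a *level* on each block of depth at least $b$. On blocks of depth $b$ the level is 1. On a deeper block $z$, it equals the level on the parent if that is 0 or $q$, and otherwise it equals the level on the parent plus $\xi_z$.

Fix a slot $t$ and let $\xi$ be uniform. The levels on the blocks containing $t$ then follow a simple random walk $Y_0=1,Y_1,\dots$, absorbed at 0 and $q$. Let $\Gamma(t)$ be the set of nodes whose level on slot $t$ exceeds $q/2$. The walk is absorbed at $q$ with probability $1/q$, so

$$|\Gamma(t)|=\Xi\sum_{s=1}^H\Pr(Y_s>q/2)=\Xi\left(\frac Hq+o(H)\right).\tag{7}$$

Here and below, $o(H)$ refers to $H\to\infty$ with $q$ fixed, and does not depend on $N$.

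*Types.* A node has *type* $(i,p)$ in slot $t$ if its highest level on the blocks containing $t$ is $i$, first attained at depth $p$. Let $\tau_i$ be the time at which $Y$ first hits $i$. For $p\le H-1$, summing over $b=0,\dots,p$ shows that there are $\Xi\,\nu(i,p)$ nodes of this type, where

$$\nu(i,p)=\Pr(\tau_i\le p)\cdot\Pr(\text{the walk started at $i$ stays at most $i$ for $H-p$ steps}).$$

By the gambler's ruin formula, the first factor tends to $1/i$ as $p\to\infty$. The second factor is 1 for $i=q$, and is at least $1/(i+1)$ for $i<q$.

*Matchings.* Fix $t$ and $p\le H-1$. Let $y$ be the depth-$p$ block of $t$. Let $\mathcal F$ be the set of blocks inside $y$ that come after the depth-$(p+1)$ block of $t$. The set $M_{p+1}(t)$ has two kinds of edges.

1. Each node of type $(q,p)$ is joined to an extra node of its own.
2. For each $i$ with $q/2<i<q$ and each $f\in\{-1,1\}^{\mathcal F}$, as many nodes as possible of type $(i,p)$ with $\xi|_{\mathcal F}=f$ are matched to nodes of type $(q-i,p)$ with $\xi|_{\mathcal F}=-f$.

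A node has only one type in slot $t$, so $M(t)$ is a matching. Its type depends only on $b$ and on the signs of blocks containing $t$, and none of these blocks is in $\mathcal F$. So the nodes of each type are divided equally among the values of $f$. Step 2 therefore gives exactly $\Xi\min\{\nu(i,p),\nu(q-i,p)\}$ edges for each $i$, whatever $t$ is.

Since $q-i<i$, we have $(q-i)(q-i+1)\le i(i+1)$. Summing over $p$ gives

$$J\ge\Xi H\left(\frac1q+\sum_{i=(q+1)/2}^{q-1}\frac1{i(i+1)}\right)-\Xi\,o(H)=\Xi\left(\frac{2H}{q+1}-o(H)\right).\tag{8}$$

*Stale edges.* Let $t'$ be a slot of $y$ that comes after the depth-$(p+1)$ block of $t$. We claim that every edge of $M_{p+1}(t)$ has an endpoint in $\Gamma(t')$.

An edge of the first kind has an endpoint with level $q$ on $y$, and hence on $t'$. For an edge of the second kind, the two levels on $y$ add up to $q$. Every block strictly inside $y$ that contains $t'$ is in $\mathcal F$. On the way down to $t'$, the two levels therefore take opposite steps, and one is absorbed exactly when the other is. They still add up to $q$ on $t'$. As $q$ is odd, one of them exceeds $q/2$.

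Thus $\Gamma(t')$ covers all edges that are stale in $t'$, and $S$ is at most the quantity in (7). By (8), the gain is at least $\gamma$ for large $H$.

Finally, replace each node $u$ by two nodes $u^-,u^+$, and each edge $\{u,v\}$ by the links $u^-\to v^+$ and $v^-\to u^+$. This doubles both the matchings and the covers, and gives the required bipartition. ∎

### D. Proof of Theorem 4

*Parameters.* Choose $\gamma\in(B,K)$. Use the patterns of Lemma 6(b) if $K=2$, and those of Lemma 6(a) if $K\ge3$. This fixes $H$. Choose $\eta>0$ so that

$$\zeta=1-\eta-\frac{B(1+\eta)}{\gamma}>0,$$

and put

$$\alpha=\frac H\eta,\qquad m=\left\lceil\frac{B\alpha(1+\eta)}{\zeta\delta}\right\rceil,\qquad N=\left\lceil\frac{\sigma m}{\eta}\right\rceil .$$

Of these parameters, only $N$ depends on $\sigma$. Each slot lasts $1+\eta$ time units, and $|z|$ denotes the duration of block $z$. Call $z\in\mathcal Z$ *open* if at least $\sigma m$ of its siblings come after it. At each depth, a fraction at least $1-\eta$ of the blocks are open.

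*Network.* Take one copy of the pattern for each $x\in(\mathbb Z_m)^{\mathcal Z}$. Main links have peak rate 1, and main links of different copies do not conflict. A *$z$-line* is a set of $m$ copies that agree in all coordinates except $z$.

For each block $z$ of depth $d$, each $z$-line and each $i\le J_d$, add a source node. For each slot $t\in z$ and each copy $x$ on the line, join this source to the transmitter of the $i$-th link of $M_d(t)$ in copy $x$. These *access links* have peak rate $\alpha$, and we regard each as belonging to the copy that it enters.

For $K=2$, all conflicts are node-exclusive. The network is bipartite, with the transmitters of main links on one side.

For $K\ge3$, an access link conflicts with the main link that it feeds, with all access links of the same source or the same copy, and with all depth-$K$ main links of its copy. The links of a copy are then covered by $K$ cliques: one for each depth $d<K$, and one for depth $K$ together with the access links. For a main link $e$, the set $I(e)$ lies within its copy. For an access link $e$, the set $I(e)$ is covered by three cliques. So the interference degree is at most $K$.

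*Traffic.* Draw $\omega$ uniformly from $(\mathbb Z_m)^{\mathcal Z}$. Copy $x$ is *alive* in slot $t$ if $x_z=\omega_z$ for every block $z$ whose slots all precede $t$.

At the start of slot $t$, consider each living copy, each open block $z\ni t$, of depth $d$ say, and each $i\le J_d$. Release a request of volume 1 and window $m|z|$. Its route is the corresponding access link followed by the $i$-th link of $M_d(t)$. We say that the request *belongs to* $z$.

We have $D\le N^{H-1}$, $\Delta=O(mN^H)$ and $\log|E|=O(N^H)$, with constants independent of $\sigma$. Since $N=O(\sigma)$, property 3 follows.

*Every realization is feasible.* For a request of copy $x$ belonging to $z$, let $s\in\{0,\dots,m-1\}$ equal $x_z-\omega_z$ modulo $m$. Serve it in the slot that begins $s|z|$ after its release.

Divide the first $\eta$ time units of that slot into $H$ intervals of length $1/\alpha$. The request crosses its access link in the $d$-th interval, where $d$ is the depth of $z$. It crosses its main link in the last time unit of the slot. This meets its deadline.

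The requests of one source have distinct pairs $(t,s)$ with $t\in z$, so they use distinct slots. It remains to check conflicts within a copy $x$.

Requests with $s=0$ are served at once, while $x$ is alive. Requests with $s\ne0$ are served after $z$ ends, when $x$ is dead. Because $z$ is open, they are served before its parent ends.

If two different blocks both have requests with $s\ne0$ in $x$, they are nested, since otherwise $x$ would die before the later one began. The requests of the inner block are then served before the outer block ends, and those of the outer block afterwards.

So in any slot, copy $x$ serves only requests released in one common slot $t$. Their main links form a subset of $M(t)$. For $K=2$, access links used simultaneously have distinct sources and distinct receivers. For $K\ge3$ we have $J_d=1$, so a copy uses one access link at a time. Main and access links are never active together. This proves property 1.

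*Every causal policy fails.* Copy $\omega$ is always alive, and it receives a total volume of at least $(1-\eta)JT$. The stretched deadline of a request belonging to $z$ is no later than the end of the parent of $z$. If the policy achieves stretch $\sigma$, the data of this request crosses its main link either during $z$ or while that link is stale.

Stale links of copy $\omega$ carry a total volume of at most $BS(1+\eta)T\le B(1+\eta)JT/\gamma$. Let $U$ be the volume of copy $\omega$ that crosses its access link during the block to which it belongs. Then stretch $\sigma$ implies

$$U\ge\zeta JT.\tag{9}$$

Fix a block $z$ of depth $d$. Condition on the random bits of the policy and on all coordinates of $\omega$ except $\omega_z$. This determines the $z$-line through $\omega$. It also determines all releases before the end of $z$, and hence all actions of the policy until then.

During $z$, the $J_d$ sources of this line send a volume of at most $B\alpha|z|J_d$, divided among its $m$ copies. The copy $\omega$ is still uniform on the line, so its expected share is at most $B\alpha|z|J_d/m$. Summing over $z$,

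$$\mathbb E[U]\le\frac{B\alpha(1+\eta)JT}{m}\le\delta\zeta JT.\tag{10}$$

By Markov's inequality, (9) holds with probability at most $\delta$. ∎

### E. Proofs of Corollary 7 and Proposition 8

*Proof of Corollary 7:* Choose $B'\in(B,K)$ and apply Appendix D with $B'$ and $\delta=1/2$. Remove the rate limits, keep the notation $a_e\in\{1,\alpha\}$, and set

$$h_e(R)=2^{-\theta a_e}\big(2^{\theta R}-1\big).$$

This is a Shannon curve with bandwidth $1/\theta$. The benchmark schedule of Appendix D uses powers below 1, so $\mathcal E^*$ is bounded independently of $\theta$.

Let $U'$ be the total volume that the policy sends on links set to rates above $(B'/B)a_e$. All other transmissions move data at speed at most $B'a_e$. The arguments for (9) and (10) therefore give

$$U\ge\zeta JT-U',\qquad\mathbb E[U]\le\zeta JT/2+\mathbb E[U'].$$

Hence $\mathbb E[U']\ge\zeta JT/4$. The energy per unit volume, $h_e(R)/R$, increases with $R$. At $R=(B'/B)a_e$ it tends to infinity with $\theta$. ∎

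*Proof of Proposition 8:* Use unit slots with $N=4\sigma$. Take one relay for each binary vector $x$ indexed by the blocks of depths $0,\dots,H-1$. Define lines, a uniform vector $\omega$, and living relays as in Appendix D. Give each $z$-line its own source and destination, joined through either of its two relays.

At the start of each of the first $N/2$ children $z'$ of $z$, each living $z$-line receives a request of volume $|z'|/2$ and window $2|z'|$. This request needs airtime $|z'|$ at a relay.

The benchmark uses the relay with $x_z\ne\omega_z$. Each relay gives priority to smaller blocks and uses FIFO within a block. The blocks that send work to one relay are nested, as before. Those strictly inside $z$ bring total airtime at most $\tfrac12|z'|(1+N^{-1}+\cdots)\le|z'|$. The requests of $z$ are spaced $|z'|$ apart, so each finishes within $2|z'|$. Every realization is thus feasible.

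A policy with stretch $\sigma$ must finish the requests of $z$ by the end of $z$, before $\omega_z$ affects the traffic. On the $z$-line through $\omega$, these requests need relay airtime $|z|/2$, and in expectation half of it falls on relay $\omega$. Summing over all blocks gives $HT/4\le BT$. ∎
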